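# Minimax sample sizes for detecting mixtures of many strong linear dependences

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Pearson correlation square of Li, Tong and Bickel measures how close two random variables are to a mixture of $K$ linear dependences. Here we determine how few observations any test of independence needs to detect such a mixture. The alternatives have generalized correlation square at least $1-\sigma^2$ for some unobserved $K$-valued index. They also have bounded second moments, and each component has bounded variances and marginal densities. For fixed $\delta>0$, large $K$ and $0<\sigma\le K^{-1-\delta}$, we prove that the minimax sample size is within constant factors of
$$\min_{m\ge3}\ \max\{K^{1-1/m},\ K^{2-2/m}\sigma^{1-2/m}\}.$$
As the noise grows, the exponent of $K$ rises from $2/3$ toward $1$ through infinitely many phase transitions. At these sample sizes $K$-lines clustering fits every data set perfectly. Rank tests cannot attain these rates: they need at least a constant multiple of $K/\sqrt{\log K}$ observations, however small $\sigma$ is, while $O(K)$ suffice when $K\sigma$ is small. Both lower bounds already hold for Gaussian mixtures.

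## 1 Introduction

Two genes may be linearly related within each of several tissues, with a different line in each tissue. When the tissue labels are missing, Pearson correlation can overlook the relationship. Li, Tong and Bickel (2018) introduced generalized Pearson correlation squares and $K$-lines clustering for this situation; see also Li, Zhou et al. (2024). The 2018 paper shows by simulation, with $K=2$, that the resulting test of independence is powerful against mixtures of lines, and it proposes a rank-based extension for future work. It leaves open how the difficulty of detection grows with the number of lines, and what would be lost by passing to ranks.

Two bodies of work bear on these questions. The first concerns aligned points. Kendall and Kendall (1980) studied counts of nearly collinear triples. Arias-Castro, Donoho and Huo (2006) found the detection threshold for one curve in uniform clutter. Alaluusua et al. (2025) used triples to cluster points from two noisy lines nearly optimally. In the last two problems each hidden curve carries many observations. In ours, most lines may carry none.

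The second concerns minimax tests of independence and of equality of distributions. Berrett, Kontoyiannis and Samworth (2021) treat smooth alternatives. Diakonikolas and Kane (2016) treat contingency tables. On a table with order $K$ rows and columns, fine enough to resolve $K$ lines, their test uses order $K$ observations. Closest to our problem, Arias-Castro, Huang and Verzelen (2020) determine when one rare, highly correlated Gaussian component along a known line is detectable, and they identify a regime in which they know of no rank test with power. Closest to our test, Diakonikolas, Kane and Liu (2023) use one sample to propose rectangles and another to compare two distributions on them. They also prove a lower bound for order-based two-sample tests. To our knowledge, neither body of work gives the sample size needed to detect many unknown noisy lines.

We answer three questions, for large $K$ and under the regularity conditions of Definition 2.1. Throughout, the generalized correlation square of the alternative is at least $1-\sigma^2$.

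- First, is detection possible before the lines can be fitted? Any $2K$ points lie on $K$ lines. Nevertheless, order $K^{2/3}$ observations are necessary and sufficient when $\sigma\le K^{-2}$.
- Second, how does noise change the answer? For $\sigma\le K^{-1-\delta}$, we find the minimax sample size up to constant factors. It is polynomially smaller than $K$, and our test uses longer alignments as $\sigma$ increases. Once $\sigma$ exceeds a constant multiple of $1/K$, no sample size suffices.
- Third, can a rank-based measure do as well? It cannot. Every rank test needs at least a constant multiple of $K/\sqrt{\log K}$ observations, even for arbitrarily small noise.

Section 2 defines the problem and two tests. Section 3 states the bounds, and Section 4 discusses their scope. The proofs are in the Supplementary Material.

## 2 The detection problem and two tests

### 2.1 Alternatives and sample sizes

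For an index variable $Z\in\{1,\ldots,K\}$, let $p_k=\Pr(Z=k)$ and let $\rho_k$ be the correlation of $X$ and $Y$ given $Z=k$. The generalized Pearson correlation square is
$$\rho^2_{\mathcal{GS}}=\sum_{k=1}^Kp_k\rho_k^2 .$$
Components with $p_k=0$ are ignored. Fix a constant $L\ge3$.

**Definition 2.1.** For $0<\sigma\le1$, let $\mathcal M(K,\sigma)$ be the set of distributions of $(X,Y)$ for which there is an index $Z\in\{1,\ldots,K\}$ such that

1. $\rho^2_{\mathcal{GS}}\ge1-\sigma^2$;
2. $EX^2\le L$ and $EY^2\le L$;
3. given $Z=k$, each of $X$ and $Y$ has variance at most $L$ and a density bounded by $L$.

The index is not observed. The weights may be unequal, the lines need not be separated, and the noise has no prescribed form.

**Definition 2.2.** Let $n^*(K,\sigma)$ be the least number of independent observations for which some test has level $0.05$ under every distribution with $X$ and $Y$ independent, and power at least $0.95$ throughout $\mathcal M(K,\sigma)$. Let $n^*_{\rm rank}(K,\sigma)$ be the same quantity for tests that use only the two vectors of ranks, with ties broken at random. Tests may be randomized and may depend on $K$, $\sigma$ and $L$.

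### 2.2 A test based on aligned observations

The following heuristic suggests the answer. Among $n\ll K$ observations, about $n^m/K^{m-1}$ of the $m$-tuples come from a single component, while about $n^m\sigma^{m-2}$ are aligned by accident. The first count should be visible once it exceeds both $1$ and the square root of the second. Optimizing over integers $m$ gives
$$N(K,\sigma)=\min_{m\ge3}\ \max\{K^{1-1/m},\ K^{2-2/m}\sigma^{1-2/m}\}.\tag{1}$$

A plain count of alignments is difficult to analyze in the worst case, because a deficit of accidental alignments might cancel the excess of true ones. We therefore let $m-2$ observations select a line, and estimate a *squared* discrepancy along a different part of that line.

Put $\sigma_m=K^{-(m-1)/(m-2)}$ and suppose that $\sigma_m\le\sigma\le\sigma_{m+1}$. For large constants $A$ and $D$, set
$$j=m-2,\qquad n=\lceil DK(K\sigma)^{j/m}\rceil,\qquad \kappa=(n\sigma)^j,$$
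$$\epsilon=1/(100m),\qquad \Lambda(u)=A(1+K^\epsilon u^{3/4}+u).$$
Let $R=\lceil4L^{3/2}\rceil$. Identify a line $\ell(x)=a+bx$ with $(a,b)$, and let $\mathcal L=\sigma\mathbb Z^2\cap[-4R^2,4R^2]^2$. Divide $[-R,R)$ into $2R^3$ intervals $I$ of length $R^{-2}$. Define
$$S(\ell,r)=\{(x,y):|y-\ell(x)|\le r(1+|x|)\},\qquad T_\ell(I)=S(\ell,2R\sigma)\cap(I\times[-R,R]).$$
For $z,z'\in\mathbb R^2$, let $\mathcal L_I(z,z')=\{\ell\in\mathcal L:z,z'\in T_\ell(I)\}$.

Write $P$ for the distribution of the data and $Q$ for the product of its marginals. Pairing the $X$ of one observation with the $Y$ of another produces a draw from $Q$.

**Algorithm 1 (alignment test).** Draw a first sample from $P$, of Poisson size with mean $n$. Independently, form empirical measures $P_n,P_n',Q_n,Q_n'$ from four samples of size $n$, two from $P$ and two from $Q$.

*Scanning step.* Reject if, for some $\ell\in\mathcal L$ and $r=2^i\sigma\le1$ with $i\ge0$, the band $S(\ell,r)$ contains more than $\Lambda(nr)$ first-sample points.

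Carry out the next two steps for every ordered pair $(I,I')$ of distinct, nonadjacent intervals.

*Selection step.* Let $\mathcal T$ consist of the $\ell\in\mathcal L$ for which $T_\ell(I')$ contains at least $j$ first-sample points. Put $h(z,z')=|\mathcal T\cap\mathcal L_I(z,z')|$. Reject unless
$$|\mathcal T|\le A\kappa/\sigma^2\quad\text{and}\quad h(z,z')\le\Lambda\{\kappa|\mathcal L_I(z,z')|\}\ \text{ for all }z,z'.\tag{2}$$

*Comparison step.* Reject if
$$U=\sum_{\ell\in\mathcal T}(P_n-Q_n)\{T_\ell(I)\}\,(P'_n-Q'_n)\{T_\ell(I)\}>D\sqrt\kappa/n .$$

Accept if no step rejects.

The statistic $U$ is a kernel measure of dependence in the spirit of Gretton et al. (2005), with the kernel $h$ learned from the first sample.

### 2.3 A rank test

Let $V$ be the number of pairs of observations that are adjacent in both rankings. This is a version of the classical count of consecutive elements in a permutation (Wolfowitz, 1944). Under independence, $EV=2(n-1)/n<2$ for a sample of size $n$. By Markov's inequality, rejecting when $V\ge40$ has level $0.05$.

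## 3 Minimax sample sizes

### 3.1 Unrestricted tests

We begin with the lower bound.

**Theorem 3.1.** There are absolute constants $c>0$ and $K_0$ such that, for $K\ge K_0$ and $0<\sigma\le1/K$,
$$n^*(K,\sigma)\ge c\min\{N(K,\sigma),\ K/\sqrt{\log K}\}.$$
This remains true if the level is required only at $\mathcal N(0,I_2)$, and the power only at Gaussian mixtures in $\mathcal M(K,\sigma)$ with $\rho_k^2\ge1-\sigma^2$ for every $k$.

Algorithm 1 gives a matching upper bound without Gaussian assumptions.

**Theorem 3.2.** For every $\delta>0$ there are $C$ and $K_0$, depending only on $L$ and $\delta$, such that for $K\ge K_0$ and $0<\sigma\le K^{-1-\delta}$,
$$n^*(K,\sigma)\le C\,N(K,\sigma).$$

In this range, the term $m=3$ of (1) shows that $N\le K/\sqrt{\log K}$ for large $K$. Hence $n^*\asymp N$, and we obtain the following special case.

**Corollary 3.3.** For fixed $\alpha>1$, as $K\to\infty$, we have $n^*(K,K^{-\alpha})\asymp K^{\psi(\alpha)}$, where
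$$\psi(\alpha)=\min_{m\ge3}\max\Big\{1-\frac1m,\ 2-\frac2m-\alpha\Big(1-\frac2m\Big)\Big\}.$$

Each $m\ge3$ contributes one flat piece and one sloping piece to $\psi$. The first six pieces are as follows.

| Range of $\alpha$ | $\psi(\alpha)$ | Optimal $m$ |
|---|---|---|
| $[2,\infty)$ | $2/3$ | 3 |
| $[7/4,\,2]$ | $(4-\alpha)/3$ | 3 |
| $[3/2,\,7/4]$ | $3/4$ | 4 |
| $[7/5,\,3/2]$ | $(3-\alpha)/2$ | 4 |
| $[4/3,\,7/5]$ | $4/5$ | 5 |
| $[23/18,\,4/3]$ | $(8-3\alpha)/5$ | 5 |

### 3.2 Rank tests

For rank tests, the exponent no longer depends on the noise.

**Theorem 3.4.** (a) There are absolute constants $c>0$ and $K_0$ such that, for $K\ge K_0$ and $0<\sigma\le1/K$,
$$n^*_{\rm rank}(K,\sigma)\ge cK/\sqrt{\log K}.$$
This holds for the Gaussian subproblem of Theorem 3.1, even if the test is also given the exact values of $Y$.

(b) There are $c',C>0$, depending only on $L$, such that the test of Section 2.3 gives $n^*_{\rm rank}(K,\sigma)\le CK$ whenever $\sigma\le c'/K$.

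Finally, the restriction to $\sigma$ of order at most $1/K$ is necessary.

**Proposition 3.5.** There is an absolute constant $C$ such that $\mathcal N(0,I_2)\in\mathcal M(K,\sigma)$ whenever $C/K\le\sigma\le1$. In that case $n^*(K,\sigma)=\infty$.

**Remark 1.** Consequences for existing measures.

1. Take $n\le2K$ observations from any density. Almost surely, a globally optimal $K$-lines fit has zero loss and at most two points in each cluster. Every within-cluster squared correlation that is defined then equals $1$. Theorem 3.2 thus achieves detection in a range where the sample generalized correlation square with $K$ lines is degenerate.
2. Theorem 3.4(a) applies to Hoeffding's $D$, to the maximal information coefficient, and to every rank-based generalized correlation square. For $\sigma\le K^{-2}$, passing to ranks multiplies the minimax sample size by $K^{1/3+o(1)}$.

## 4 Discussions

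Detecting many strong linear dependences takes far fewer observations than fitting them. The saving comes from alignments on a finer scale than the spacing between observations, and ranking either variable removes it.

Our results concern orders of magnitude for large $K$. The constants in Algorithm 1 have not been tuned for practice. Two gaps remain. The bounds for rank tests differ by a factor of order $\sqrt{\log K}$. When $K\sigma\le c'$ and $K\sigma=K^{-o(1)}$, Theorems 3.1 and 3.4(b) give $n^*=K^{1-o(1)}$, but not its exact order.

---

# Supplementary Material

## S1 Proofs

Throughout, $s=K\sigma$, and the positive constants $c,C$ may change from line to line.

### S1.1 Proof of Theorem 3.1

Constants in this subsection are absolute. We construct a random Gaussian mixture whose observations arrive in small blocks, one block per line. We then replace the blocks, one at a time, by independent points.

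**The components.** Let $\tau=\sigma/3$. Let $\phi$ and $\phi_\tau$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,\tau^2)$, and put $q(x,y)=\phi(x)\phi(y)$. For $\omega=(\theta,t)\in[\pi/6,\pi/3]\times\mathbb R$, write $u_\theta=(\cos\theta,\sin\theta)^{\mathsf T}$ and $v_\theta=(-\sin\theta,\cos\theta)^{\mathsf T}$. Let $p_\omega$ be the density of
$$\mathcal N\big((1-\tau^2)^{1/2}t\,v_\theta,\ u_\theta u_\theta^{\mathsf T}+\tau^2v_\theta v_\theta^{\mathsf T}\big).$$
Its marginal variances lie in $[1/4,1]$, their product is at least $3/16$, and its covariance determinant is $\tau^2$. Its marginal densities are therefore at most $1$, and $1-\rho^2\le16\tau^2/3<\sigma^2$. Bayes' formula gives
$$p_\omega(z)\phi(t)=q(z)\,\phi_\tau\{t-(1-\tau^2)^{1/2}v_\theta^{\mathsf T}z\}.\tag{S1}$$

Under the probability measure $\nu$, let $\theta$ be uniform and, independently, $t\sim\mathcal N(0,2)$. Put $w(\omega)=e^{-t^2/4}$. This weight keeps lines in the tails of $q$ from being conspicuous. By (S1),
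$$\int w\,p_\omega\,d\nu=\frac q{\sqrt2},\qquad \int\frac{p_\omega(x,y)}{q(x,y)}\,dy\le\frac C{w(\omega)^2}\quad\text{for all }x.\tag{S2}$$
For functions on $(\mathbb R^2)^r$, define $\langle f,g\rangle=\int fg/q^{\otimes r}$, with norm $\|\cdot\|$. Let $F_r=\int w^rp_\omega^{\otimes r}\,d\nu$.

**Lemma S1.** For $r\ge3$, $\|F_r\|^2\le C^r\sigma^{2-r}$. For $n\ge2$,
$$\|F_2\mathbf 1(|z_1-z_2|>1/n)\|^2\le C\log n.$$

*Proof.* Let $\vartheta=|\theta-\theta'|$ and $\gamma=(1-\tau^2)\cos\vartheta$. Then $\gamma\ge3/4$ and $1-\gamma\asymp(\tau+\vartheta)^2$. By (S1), $\langle p_\omega,p_{\omega'}\rangle$ is the standard bivariate normal density with correlation $\gamma$ at $(t,t')$, divided by $\phi(t)\phi(t')$. That is,
$$\langle p_\omega,p_{\omega'}\rangle=(1-\gamma^2)^{-1/2}\exp\Big\{-\frac{\gamma(t-t')^2}{2(1-\gamma^2)}+\frac{\gamma(t^2+t'^2)}{2(1+\gamma)}\Big\}.$$
The second term in the exponent is at most $(t^2+t'^2)/4$, so multiplication by $w(\omega)w(\omega')$ removes it. The density of $t-t'$ is bounded. Hence the integral of $\{w(\omega)w(\omega')\langle p_\omega,p_{\omega'}\rangle\}^r$ over $t,t'$ is at most $C^r(\tau+\vartheta)^{1-r}$. Integrating over the angles proves the first claim.

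For the second, $p_\omega p_{\omega'}/q$ is proportional to a Gaussian density with precision matrix
$$I_2+\tau^{-2}(1-\tau^2)(v_\theta v_\theta^{\mathsf T}+v_{\theta'}v_{\theta'}^{\mathsf T}),$$
whose smallest eigenvalue is $(1-\gamma)/\tau^2$. Two independent draws from it are more than $1/n$ apart with probability at most $4n^2\tau^2/(1-\gamma)$. The squared norm is thus at most
$$C\int_0^1\frac1{\tau+\vartheta}\min\Big\{1,\frac{n^2\tau^2}{(\tau+\vartheta)^2}\Big\}\,d\vartheta\le C\log n.\qquad\square$$

**Reduction to point processes.** Let $n=\lfloor c_0\min\{N,K/\sqrt{\log K}\}\rfloor$, with $c_0$ small, and put $\lambda=6\sqrt2\,n/K\le1$. Since $N\ge K^{2/3}$, we have $n\to\infty$ with $K$.

Draw $\{\omega_k\}$ from a Poisson process with intensity $(K/2)\nu$. Let each $\omega_k$ emit an independent Poisson process with intensity $\lambda w(\omega_k)p_{\omega_k}$, and let $\Xi$ be their union. By (S2), $\Xi$ has mean intensity $3nq$. Let $\Xi_0$ be a Poisson process with that intensity.

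Given $\{\omega_k\}$, the process $\Xi$ is a sample of Poisson size from the mixture with weights proportional to $w(\omega_k)$. With probability tending to one, there are between $1$ and $K$ components, the total intensity exceeds $2n$, and $EX^2,EY^2\le3$. The last statement holds because the weighted average of $1+t_k^2$ tends to $2$ in probability. The mixture then belongs to $\mathcal M(K,\sigma)$.

Apply a test to $n$ points drawn without replacement from either process, accepting if there are fewer. Level $0.05$ and power $0.95$ would imply $d_{\rm TV}(\Xi,\Xi_0)\ge0.9-o(1)$. It suffices to prove that this distance is at most $1/2$.

**Blocks.** Put $a_j=\int e^{-\lambda w}w^j\,d\nu$. The numbers $M_j$ of lines emitting exactly $j$ points are independent Poisson variables, with means
$$\mu_j=\frac{Ka_j\lambda^j}{2\,j!}\le K(e\lambda/j)^j.\tag{S3}$$
Given these numbers, the blocks are independent, and a block of size $j$ has density
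$$f_j=a_j^{-1}\int e^{-\lambda w}w^jp_\omega^{\otimes j}\,d\nu.$$
Let $f_j^{(r)}$ be its $r$-point marginal, and let $q_j=f_j^{(1)}$. For $j\ge2$ we have $a_j\ge e^{-1}(j+1)^{-1/2}\ge1/(3j)$. Consequently,
$$f_j^{(r)}\le3jF_r,\qquad q_j\le3jq,\qquad\|q_j\|^2\le3j.\tag{S4}$$
The singletons form a Poisson process with intensity at least $3nq/e\ge nq$. We may therefore split off from them a Poisson process $\Pi$ of intensity $nq$, independent of all remaining points.

We use the following standard facts (Last and Penrose, 2017, Chapters 4 and 12). For symmetric integrable $g$ on $(\mathbb R^2)^r$, let $I_r(g)$ be the multiple Wiener–Itô integral of $g/(nq)^{\otimes r}$, that is, its integral off the diagonals against $(\Pi-nq)^{\otimes r}$. Then
$$E|I_r(g)|\le2^r\int|g|,\qquad EI_r(g)^2=r!\,n^{-r}\|g\|^2\quad\text{if }\|g\|<\infty.\tag{S5}$$
By the Mecke formula, adding to $\Pi$ an independent $j$-tuple with symmetric density $f$ gives a process whose likelihood ratio relative to $\Pi$ is
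$$\sum_{z_1,\ldots,z_j\in\Pi\ \rm distinct}\frac{f(z_1,\ldots,z_j)}{\prod_i nq(z_i)}=1+\sum_{r=1}^j\binom jrI_r(f^{(r)}).\tag{S6}$$

**Replacing the blocks.** Let $\varepsilon_j$ be the total variation distance between $\Pi$ plus one block of size $j$, and $\Pi$ plus $j$ independent points from $q_j$. Put $g_{jr}=f_j^{(r)}-q_j^{\otimes r}$. The terms of order zero and one in (S6) cancel, so
$$\varepsilon_j\le\sum_{r=2}^j\binom jrE|I_r(g_{jr})|.$$
The integral of $|g_{j2}|$ over $|z_1-z_2|\le1/n$ is at most $4/n$, because every $p_\omega$ has marginal densities at most $1$. Use the first bound in (S5) on this part. On the rest of $g_{j2}$, and for $r\ge3$, use the second identity with (S4) and Lemma S1. Since $n\sigma\le1$,
$$\varepsilon_j\le(Cj)^j\Big\{\frac{\sqrt{\log n}}n+\sigma(n\sigma)^{-j/2}\mathbf 1(j\ge3)\Big\}.$$
Together with (S3), this gives
$$\mu_j\varepsilon_j\le C^j\lambda^{j-1}\sqrt{\log n}+C^j(\lambda^j/s^{j-2})^{1/2}\mathbf 1(j\ge3).\tag{S7}$$

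For each $j\ge3$, the inequality $n\le c_0N$ implies that either $\lambda\le Cc_0K^{-1/j}$ or $\lambda\le Cc_0s^{1-2/j}$. In the first case, $\mu_j\varepsilon_j\le\mu_j\le(Cc_0)^j$. In the second, the last term in (S7) is at most $(Cc_0)^{j/2}$. Also $\lambda\sqrt{\log n}\le Cc_0$. Thus $\sum_{j\ge2}\mu_j\varepsilon_j\le Cc_0$.

Condition on $(M_j)_{j\ge2}$ and replace these blocks successively. At each step the other points outside $\Pi$ are independent of $\Pi$ and of the block being replaced, so adding them cannot increase total variation. After averaging over the counts, the total cost is at most $\sum_{j\ge2}\mu_j\varepsilon_j\le Cc_0$.

**Replacing the counts.** For each $j\ge2$ we now have $jM_j$ independent points from $q_j$. Replace their number by an independent $M_j'\sim\mathrm{Poisson}(j\mu_j)$. By (S4)–(S6), adding or deleting one such point costs at most $\sqrt{3j/n}$. Since $E|jM_j-M_j'|\le\{(j^2+j)\mu_j\}^{1/2}$, the total cost is at most
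$$C\sum_{j\ge2}j^{3/2}(\lambda^{j-1}/j!)^{1/2}\le C\sqrt\lambda.\tag{S8}$$
The resulting process is Poisson and has the same mean intensity as $\Xi$, so it has the law of $\Xi_0$. Taking $c_0$ small completes the proof. $\square$

### S1.2 Proof of Theorem 3.2

**Reductions.** We will prove the following claim. For fixed $m$, there are $A$ and $D$ such that, for large $K$, all $\sigma\in[\sigma_m,\sigma_{m+1}]$ and all $P\in\mathcal M(K,\sigma)$, Algorithm 1 rejects with probability at least $0.998$ on data from $P$, and at most $0.002$ on data from the corresponding product $Q$.

The claim implies the theorem. Accept automatically if the Poisson sample size exceeds $2n$, which changes probabilities by $o(1)$. Run the algorithm independently once on data from $P$ and nineteen times on data from $Q$. Reject independence if only the first run rejects. Under any independent distribution the twenty outcomes are identically distributed and independent, so the level is at most $1/20$. The power is at least $0.96-o(1)$, and $O(n)$ observations are used.

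For $\sigma_m\le\sigma\le\sigma_{m+1}$, comparison of the terms in (1) gives
$$N=\min\{Ks^{1-2/m},\ K^{1-1/(m+1)}\}.$$
The claim provides the first rate. Applied with $m+1$ and $\sigma_{m+1}$, it provides the second, because $\mathcal M(K,\sigma)$ increases with $\sigma$. For $\sigma\le\sigma_3$, apply it with $m=3$ and $\sigma_3$. Only $m\le3+1/\delta$ is needed.

**Notation.** Constants may now depend on $L,m,A$, but not on $D$. We choose $A$ first, then $D$, and then take $K$ large. In this subsection $\lambda=n/K$. We have $K^{-1/j}\le s\le K^{-1/(j+1)}$, and hence
$$K^{-2}\le\sigma\le K^{-1},\quad n\ge K^{1-1/m},\quad K^{-j/m}\le\lambda^j\le(2D)^jK^{-1/6},\quad\kappa\le K^{-1/2}.\tag{S9}$$
Since $\kappa=\lambda^js^j$ and $\lambda^m\ge D^ms^j$, we also have
$$\lambda^{j+1}\ge D^{m/2}\sqrt\kappa,\qquad n\sqrt\kappa\ge1.\tag{S10}$$

Let $\ell_k=(a_k,b_k)$ be the regression line of $Y$ on $X$ in component $k$, and put $e=Y-\ell_Z(X)$. A density bounded by $L$ has variance at least $1/(12L^2)$. Therefore
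$$|b_k|\le R,\qquad Ee^2=\sum_kp_k\operatorname{var}(Y\mid Z=k)(1-\rho_k^2)\le L\sigma^2.\tag{S11}$$

**Lemma S2.** On data from $Q$, the probability that a scanning or selection step rejects is at most $C_1/A+o(1)$, for large $A$. Here $C_1$ depends only on $L$ and $m$.

*Proof.* Constants in this proof do not depend on $A$. Let $W$ be Poisson or a sum of independent indicators, with $EW\le C_2u$. We first show that, for large $A$,
$$\Pr\{W\ge\Lambda(u)/C_2\}\le K^{-20}.\tag{S12}$$
Use the Chernoff bound $(3EW/y)^y$ with $y=\Lambda(u)/C_2$. If $u\le K^{2\epsilon}$, the base is at most $K^{-\epsilon/2}$ and $y\ge A/C_2$. Otherwise the base is at most $1/3$ and $y\ge AK^{2\epsilon}/C_2$. Both cases give (S12).

We have $Q\{S(\ell,r)\}\le2Lr(1+E|X|)\le Cr$. A union bound over the $O(K^4\log K)$ bands handles the scanning step. Each line is selected with probability at most $(Cn\sigma)^j=C^j\kappa$. Markov's inequality handles the first condition in (2).

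For the second condition, take two lines in $\mathcal L_I(z,z')$ whose sets $T_\ell(I')$ intersect. The lines differ by $O(\sigma)$ at two abscissas at least $R^{-2}$ apart, so their coefficients differ by $O(\sigma)$. Thus $\mathcal L_I(z,z')$ splits into a bounded number of classes, within each of which the sets $T_\ell(I')$ are disjoint. Selections within a class are independent, so (S12) applies with $u=\kappa|\mathcal L_I(z,z')|$ and $C_2$ at least the number of classes.

The boundaries of the sets $T_\ell(I)$ form an arrangement with $O(\sigma^{-4})$ faces. There are therefore $O(\sigma^{-8})=O(K^{16})$ distinct sets $\mathcal L_I(z,z')$, and another union bound finishes the proof. $\square$

Call $P$ *diffuse* if $nP\{S(\ell,r)\}<2\Lambda(nr)$ for every scanned band. If $P$ is not diffuse, Chebyshev's inequality shows that the scanning step rejects with probability at least $1-2/A$. If $P$ is diffuse, then $\Lambda(u)\le2A(1+K^{2\epsilon}u)$ gives
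$$P\{S(\ell,r)\}\le C(1/n+K^{2\epsilon}r)\qquad(\ell\in\mathcal L,\ r\ge\sigma).\tag{S13}$$

Put $\Omega=[-R,R]^2$ and $\xi=1/n+K^{3\epsilon}\sigma^{2/3}$.

**Lemma S3.** Let $z,z'$ be independent draws, either both from $Q$ or both from a diffuse $P$. For $v\ge\sigma$,
$$\Pr(z,z'\in\Omega,\ |z-z'|\le v)\le C(\xi v+K^{3\epsilon}v^2).$$

*Proof.* The density of $Q$ is at most $L^2$, which settles that case. For $P$, put $u=v+\sigma^{2/3}$. Given $z$ and both indices, the event $|X-X'|\le v$ has probability at most $2Lv$. We may thus assume $u\le1$. By (S11), $\Pr(|e|>u)\le L\sigma^2/u^2\le Lu$. Pairs in which either residual exceeds $u$ in absolute value contribute at most $Cuv$.

For the remaining pairs, with indices $k,l$, we have $|X|\le R$ and $|\ell_k(X)-\ell_l(X)|\le Cu$. Put $d_{kl}=\max(|a_k-a_l|,|b_k-b_l|)$. These conditions confine $X$ to a set of length at most $Cu/d_{kl}$. Indeed, either $|b_k-b_l|\ge d_{kl}/(2R)$, or the lines differ by at least $d_{kl}/2$ throughout $[-R,R]$. The remaining pairs therefore contribute at most
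$$Cv\sum_kp_k\sum_lp_l\min(1,u/d_{kl}),$$
where $k$ ranges over lines passing within vertical distance $1$ of $\Omega$.

Such a line has $|a_k|\le3R^2$. Let $\ell\in\mathcal L$ be nearest to it. For $r\ge u$, the conditions $d_{kZ}\le r$ and $|e|\le u$ imply $(X,Y)\in S(\ell,3r)$. By (S13),
$$\sum_{l:\,d_{kl}\le r}p_l\le C(1/n+K^{2\epsilon}r).$$
Summing over $r=2^iu$, and bounding the left side by $1$ when $r>1$, gives
$$\sum_lp_l\min(1,u/d_{kl})\le C(1/n+K^{2\epsilon}u\log K).$$
Since $\log K\le CK^\epsilon$, the lemma follows. $\square$

For the next two lemmas, write $d_\ell=(P-Q)\{T_\ell(I)\}$ and $\Delta=\sum_{\ell\in\mathcal T}d_\ell^2$. On data from $Q$, these quantities are zero.

**Lemma S4.** Suppose the data come from $Q$ or from a diffuse $P$. Conditionally on a first sample satisfying (2), $EU=\Delta$ and
$$\operatorname{var}U\le2\Delta H/n+H^2/n^2,\qquad\text{where }H^2\le C(\Delta+\kappa).$$

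*Proof.* On data from $Q$, read $P=Q$ below. The statistic $U$ is the inner product of two independent vectors with mean $(d_\ell)_{\ell\in\mathcal T}$. Their common covariance satisfies $\Sigma\preceq\Gamma/n$, where $\Gamma_{\ell\ell'}=(P+Q)\{T_\ell(I)\cap T_{\ell'}(I)\}$. As $\operatorname{var}U=2d^{\mathsf T}\Sigma d+\operatorname{tr}\Sigma^2$, the variance bound holds with
$$H^2=\operatorname{tr}\Gamma^2\le2\int h^2\,dP^{\otimes2}+2\int h^2\,dQ^{\otimes2}.$$

Put $v=\sigma+|z-z'|$. If $(a,b)\in\mathcal L_I(z,z')$, then $|y-y'-b(x-x')|\le C\sigma$, and so $v\le C(\sigma+|x-x'|)$. There are at most $C/v$ possible slopes in the grid, and a bounded number of intercepts for each. Thus $|\mathcal L_I(z,z')|\le C/v$. Treating $h\le2A$ and $h>2A$ separately in (2), we obtain
$$h^2\le C\{h+K^{2\epsilon}(\kappa/v)^{3/2}+(\kappa/v)^2\}\mathbf 1(z,z'\in\Omega).\tag{S14}$$

Under either product measure, the integral of $h$ is at most $2\Delta+C|\mathcal T|\sigma^2\le C(\Delta+\kappa)$. By Lemma S3 and a dyadic sum, the other two terms in (S14) integrate to at most
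$$C\kappa\Big\{K^{2\epsilon}\sqrt\xi\sqrt{\kappa\xi/\sigma}+K^{5\epsilon}\sqrt\kappa+\kappa\xi/\sigma+K^{4\epsilon}\kappa\Big\}.\tag{S15}$$
Now $s^{j-1/3}K^{1/3}\le1$, because $s\le K^{-1/(j+1)}$ and $j\ge1$. Hence, by (S9),
$$\kappa\xi/\sigma=(n\sigma)^{j-1}+K^{3\epsilon}\lambda^js^{j-1/3}K^{1/3}\le2$$
for large $K$. Also $\xi\le2K^{3\epsilon-2/3}$ and $\kappa\le K^{-1/2}$. The expression in braces in (S15) is therefore bounded. $\square$

**Lemma S5.** For diffuse $P$, there is a pair $(I,I')$ for which $\Delta\ge c\lambda^j/K$ with probability $1-o(1)$, uniformly in $P$.

*Proof.* Let $G=\{|X|<R,\ |Y|<R,\ |e|\le R\sigma\}$. Since $\Pr(G^c)\le3L/R^2$, the components with $\Pr(G\mid Z=k)\ge1/2$ have total weight at least $0.9$. For each of them, the intervals satisfying
$$\Pr(G,\ X\in I\mid Z=k)\ge1/(8R^3)\tag{S16}$$
carry conditional probability at least $1/4$. Each interval carries at most $L/R^2\le1/144$, so two of these intervals are nonadjacent. By the pigeonhole principle, some pair $(I,I')$ satisfies (S16) for a set of components of total weight at least $c$.

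Group these components by a nearest line $\ell\in\mathcal L$, and let $w_\ell$ be the total weight of a group. Their intercepts are at most $3R^2$ in absolute value, so on $G$ the observations of a group lie in $S(\ell,2R\sigma)$. There are at most $K$ groups. After discarding light groups, we may assume that $w_\ell\ge c/K$ and $\sum w_\ell\ge c$.

Since $P\{T_\ell(I)\}\ge cw_\ell$ and $Q\{T_\ell(I)\}\le C\sigma=o(1/K)$, we have $d_\ell^2\ge cw_\ell/K$. By (S13) and (S9), we also have
$$\max_\ell w_\ell\le C(1/n+K^{2\epsilon}\sigma)=o(\lambda^j).$$

Let $B_\ell$ indicate that at least $j$ first-sample points from group $\ell$ fall in $T_\ell(I')$. These indicators are independent, $EB_\ell\ge c\lambda^j$, and $B_\ell=1$ implies $\ell\in\mathcal T$. The sum $\sum w_\ell B_\ell$ has mean at least $c\lambda^j$ and variance at most $\max w_\ell$ times its mean. It therefore exceeds half its mean with probability $1-o(1)$. Finally, $\Delta\ge(c/K)\sum w_\ell B_\ell$. $\square$

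**Proof of the claim.** Choose $A$ so that Lemma S2 applies and both $C_1/A$ and $2/A$ are below $0.001$. On data from $Q$, Lemma S4 shows that the comparison steps add at most $C/D^2$ to the rejection probability. The scanning step handles every $P$ that is not diffuse.

For diffuse $P$, take the pair from Lemma S5. By (S10), with probability $1-o(1)$,
$$n\Delta\ge cD^{m/2}\sqrt\kappa,\qquad n^2\Delta\ge cD^{m/2}.$$
If (2) fails, the algorithm rejects. Otherwise Lemma S4 gives $H^2/(n\Delta)^2\le CD^{-m/2}$, so $\operatorname{var}U/\Delta^2\le CD^{-m/4}$. Since $m\ge3$, the mean $\Delta$ is at least twice the threshold when $D$ is large. Chebyshev's inequality completes the proof. $\square$

### S1.3 Proof of Theorem 3.4

**Part (a).** Use the notation and construction of Section S1.1, now with $n=\lfloor c_0K/\sqrt{\log K}\rfloor$. The test sees at most the list of ordinates in increasing order of abscissa. We bound the total variation distance between these lists under $\Xi$ and $\Xi_0$.

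The expected number of points outside $\Pi$ is $2n$. At a cost of $0.01$, condition on counts for which this number is at most $200n$. When replacing a block of size $j$, also condition on the set $\mathcal O$ of all other points outside $\Pi$.

Cut the $x$-axis at the abscissas of $\mathcal O$ and at the normal quantiles of orders $1/n,\ldots,(n-1)/n$. This gives at most $201n$ *columns* $J$, each of normal probability $\Phi(J)\le1/n$. Let $\mathcal F$ record the ordinates of the points of $\Pi$ in each column, in increasing order of abscissa. Given $\mathcal O$, this record determines the observed list, and the same is true after a block is added to $\Pi$. By (S6), the replacement costs at most
$$\sum_{r=2}^j\binom jrE\big|E\{I_r(g_{jr})\mid\mathcal F\}\big|.$$
We will show that
$$E\big|E\{I_r(g_{jr})\mid\mathcal F\}\big|\le(Cj)^j\sqrt{\log n}/n.\tag{S17}$$
Then (S3) bounds the cost of all replacements by $\sum_{j\ge2}C^j\lambda^{j-1}\sqrt{\log n}\le Cc_0$. Together with (S8), this proves part (a).

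*Removing close pairs.* Let $g$ be the restriction of $g_{jr}$ to tuples whose points lie in distinct columns and are more than $1/n$ apart. By (S2), a column has $p_\omega$-probability at most $C/(nw^2)$. By (S4), two specified points therefore share a column with probability at most $Cj/n$, under either $f_j^{(r)}$ or $q_j^{\otimes r}$. They are within distance $1/n$ with probability at most $2/n$. Hence $\int|g_{jr}-g|\le Cj^3/n$. By (S5), it suffices to prove (S17) for $g$.

*Conditioning on the record.* For $f\ge0$, define $\bar f$ by letting $\bar f/q^{\otimes r}$ be the conditional expectation of $f/q^{\otimes r}$, under $q^{\otimes r}$, given the columns and ordinates of the $r$ points. This operation preserves order and satisfies $\|\bar f\|\le\|f\|$. We claim that
$$E\big[E\{I_r(g)\mid\mathcal F\}^2\big]\le C^rr!\,n^{-r}\big\|\overline{|g|}\big\|^2.\tag{S18}$$

Let $\zeta_J$ be the conditional expectation, given $\mathcal F$, of the restriction of $\Pi-nq$ to column $J$. These signed measures are independent and centered. Because $g$ vanishes when two points share a column,
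$$E\{I_r(g)\mid\mathcal F\}=\sum_{J_1,\ldots,J_r\ \rm distinct}\int\frac g{(nq)^{\otimes r}}\,d\zeta_{J_1}\cdots d\zeta_{J_r}.$$
Terms with different sets of columns are orthogonal, and terms with the same set are equal. The second moment is thus $r!$ times the sum of the second moments of the terms.

Suppose column $J$ contains $M$ points of $\Pi$, with ordinates $y_i$. Given $\mathcal F$, each abscissa is an order statistic with density at most $M\phi/\Phi(J)$. With $\beta=n\Phi(J)\le1$, the measure $|\zeta_J|$ is therefore dominated by
$$\chi_J=\frac{\phi(x)\mathbf 1_J(x)\,dx}{\Phi(J)}\otimes\Big\{M\sum_{i=1}^M\delta_{y_i}+\beta\phi(y)\,dy\Big\}.$$
This measure has total mass $M^2+\beta$. Since $M\sim\mathrm{Poisson}(\beta)$, we have $E(M^2+\beta)^2\le C\beta$. Hence $E\{\chi_J(\mathbb R^2)\chi_J\}\le Cnq$ on column $J$.

Integration against a product of the $\chi_J$ is unchanged when $|g|/q^{\otimes r}$ is replaced by $\overline{|g|}/q^{\otimes r}$. The Cauchy–Schwarz inequality and independence now bound the second moment of each term by $C^rn^{-r}\int\overline{|g|}^{\,2}/q^{\otimes r}$, taken over its columns. Summing proves (S18).

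*Bounding the norm.* The $Y$-density of $p_\omega$ is at most $1$, so (S2) gives
$$\|\bar p_\omega\|^2=\sum_J\frac1{\Phi(J)}\int\frac{\{\int_Jp_\omega\,dx\}^2}{\phi(y)}\,dy\le\sum_J\frac1{\Phi(J)}\int_J\phi(x)\int\frac{p_\omega}q\,dy\,dx\le\frac{Cn}{w(\omega)^2}.$$
Thus $0\le w(\omega)w(\omega')\langle\bar p_\omega,\bar p_{\omega'}\rangle\le Cn$.

Let $F_r^\circ=F_r\mathbf 1(|z_1-z_2|>1/n)$. Expand $\|\overline{F_r^\circ}\|^2$ as an integral over $\omega,\omega'$, and apply the last bound to the factors indexed by $3,\ldots,r$. All factors are nonnegative, so Lemma S1 yields
$$\|\overline{F_r^\circ}\|^2\le(Cn)^{r-2}\|\overline{F_2^\circ}\|^2\le C^rn^{r-2}\log n.$$
Finally, $|g|\le3jF_r^\circ+q_j^{\otimes r}$ and $\|q_j^{\otimes r}\|^2\le(3j)^r$. Substitution into (S18) proves (S17).

**Part (b).** Take $n$ observations from $P\in\mathcal M(K,\sigma)$. Divide each axis into $n$ intervals of marginal probability $1/n$, and let $\pi_c$ be the probability of cell $c$ of the resulting grid. Each row has height at least $1/(Ln)$.

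A line is monotone, so it meets $O(n)$ cells. Thickening it vertically by $R\sigma$ adds $O(1+n\sigma)$ cells in each column. By (S11), the $K$ thickened regression lines carry probability at least $1/2$. The Cauchy–Schwarz inequality gives
$$n^2\sum_c\pi_c^2\ge\frac c{K/n+K\sigma}.$$

Let $V'$ count pairs of observations that share a cell and have no other observation in their row or column. Such pairs are adjacent in both rankings, so $V\ge V'$. For $n\ge3$,
$$EV'\ge\binom n2(1-2/n)^{n-2}\sum_c\pi_c^2\ge\frac c{K/n+K\sigma}.$$
Resampling one observation decreases $V'$ by at most three. A decrease requires that the observation belong to a counted pair, or that its replacement fall in the row or column of one. The latter has conditional probability at most $2V'/n$. The Efron–Stein inequality therefore gives $\operatorname{var}V'\le36EV'$.

If $n/K$ is a large constant and $K\sigma$ is small, Chebyshev's inequality yields $\Pr(V\ge40)\ge0.95$. $\square$

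### S1.4 Proof of Proposition 3.5

Let $(X,Y)\sim\mathcal N(0,I_2)$ and $W=(X-Y)/\sqrt2$. The mean squared error of the optimal $K$-level quantizer of a standard normal variable is $O(K^{-2})$ (Graf and Luschgy, 2000). Let $Z$ indicate the quantization interval containing $W$, and put $v_k=\operatorname{var}(W\mid Z=k)$. Then $\sum_kp_kv_k\le C/K^2$. Also $v_k\le1$, since truncating a normal variable to an interval does not increase its variance.

The variable $(X+Y)/\sqrt2$ is standard normal and independent of $W$. Given $Z=k$, both $X$ and $Y$ therefore have density at most $\pi^{-1/2}$ and variance $(1+v_k)/2\le1$. Their correlation is $\rho_k=(1-v_k)/(1+v_k)$. Hence
$$1-\rho^2_{\mathcal{GS}}\le4\sum_kp_kv_k\le4C/K^2,$$
which proves the proposition. $\square$

## References

Alaluusua, K., K. Avrachenkov, B. R. Vinay Kumar, and L. Leskelä (2025). Consistent line clustering using geometric hypergraphs. arXiv:2505.24868.

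Arias-Castro, E., D. L. Donoho, and X. Huo (2006). Adaptive multiscale detection of filamentary structures in a background of uniform random points. *The Annals of Statistics 34*, 326–349.

Arias-Castro, E., R. Huang, and N. Verzelen (2020). Detection of sparse positive dependence. *Electronic Journal of Statistics 14*. arXiv:1811.07105.

Berrett, T. B., I. Kontoyiannis, and R. J. Samworth (2021). Optimal rates for independence testing via U-statistic permutation tests. *The Annals of Statistics 49*, 2457–2490.

Diakonikolas, I. and D. M. Kane (2016). A new approach for testing properties of discrete distributions. In *IEEE Symposium on Foundations of Computer Science*.

Diakonikolas, I., D. M. Kane, and S. Liu (2023). Testing closeness of multivariate distributions via Ramsey theory. arXiv:2311.13154.

Graf, S. and H. Luschgy (2000). *Foundations of Quantization for Probability Distributions*. Springer.

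Gretton, A., O. Bousquet, A. Smola, and B. Schölkopf (2005). Measuring statistical dependence with Hilbert–Schmidt norms. In *Algorithmic Learning Theory*, pp. 63–77.

Kendall, D. G. and W. S. Kendall (1980). Alignments in two-dimensional random sets of points. *Advances in Applied Probability 12*, 380–424.

Last, G. and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Li, J. J., X. Tong, and P. J. Bickel (2018). Generalized Pearson correlation squares for capturing mixtures of bivariate linear dependences. arXiv:1811.09965.

Li, J. J., H. J. Zhou, et al. (2024). Dissecting gene expression heterogeneity: generalized Pearson correlation squares and the $K$-lines clustering algorithm. *Journal of the American Statistical Association 119*, 2450–2463.

Wolfowitz, J. (1944). Note on runs of consecutive elements. *The Annals of Mathematical Statistics 15*, 97–98.
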